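\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}
\newcommand{\E}{\mathbb{E}}
\newcommand{\lmin}{\lambda_{\min}}

\title{Distributed Parameter Estimation under Feedback\\ and Windowed Excitation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper addresses the estimation of a $d$-dimensional parameter by a network of sensors whose regressors may be unbounded and may depend on all past noises. The noises are martingale differences with a bounded conditional moment of order greater than two, and the communication digraphs are deterministic and time-varying. We measure excitation by $\Lambda(h)$, the largest sum of minimum eigenvalues of Gram matrices over disjoint time windows, each of regressor energy at most $h$. A recursive estimator is given whose mean-square error is $O(\log(2+h/g)/g)$ on the event that excitation $\Lambda(h)\ge g$ has reached the sensor. The estimator knows neither $h$ nor $g$. For $d\ge2$, this order is minimax optimal whenever it is below one. Convergence, almost sure and in mean square, follows if $\limsup_{h\to\infty}\Lambda(h)/\log h=\infty$ almost surely.

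For bounded regressors and messages of $d+1$ numbers, the local persistent excitation condition of Yan and Ishii is thereby reduced to divergence of the sum of squared determinants that it involves, and under their condition the mean-square error is $O(1/k)$ at time $k$. If the sensors also exchange matrices over a uniformly jointly strongly connected network, our condition is strictly weaker than the cooperative Lai--Wei condition for distributed least squares. Two examples show that the earlier algorithms can fail where the new one converges.
\end{abstract}

\section{Introduction}

Estimating a constant parameter from a stream of linear measurements is a basic task in system identification and adaptive control (see, e.g., \citealp{goodwin}). In a sensor network, the regressors at one node are often too poor for this task. One then asks how little excitation the network needs as a whole, and how fast the estimates improve.

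One line of work builds on dynamic regressor extension and mixing (DREM), due to \citet{aranovskiy}. Without noise, DREM converges when the determinant of an extended regressor is not square summable \citep{ortega}. \citet{yan23a} brought the method to networks with Gaussian noises. They proved mean-square convergence for bounded regressors under a local persistent excitation (Local-PE) condition, which makes the sum of squared determinants in each in-neighborhood grow linearly. Later, \citet{yan23b} replaced the neighborhood by the whole network, assuming doubly stochastic weights and uniformly jointly strongly connected digraphs. Both results require persistence, and both concern regressors that do not depend on the noises. As we show in Section~\ref{sec:ex}, the algorithm of \citet{yan23a} can be asymptotically biased under feedback.

A second line of work uses least squares (LS), and it does allow feedback. \citet{laiwei} proved strong consistency when the extreme eigenvalues of the Gram matrix satisfy $\lmin\to\infty$ and $\log\lambda_{\max}=o(\lmin)$. They also showed that LS may fail when $\lmin$ and $\log\lambda_{\max}$ are comparable. \citet{xie} extended the theorem to diffusion LS on fixed undirected graphs, and recent work on large regression models rests on conditions of the same type \citep{gan}. Less excitation is known to suffice in special situations, such as deterministic regressors \citep{lrw}, weakly correlated designs \citep{wei}, or almost every parameter in a Gaussian model \citep{sternby}. These results do not say whether the noise-free DREM condition is enough, for every parameter, in the presence of noise and feedback.

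In this paper, we show that it is enough when the regressors are bounded. This follows from a \emph{windowed excitation} (WE) condition that contains both the DREM and the Lai--Wei conditions. Time is cut into windows, and the minimum eigenvalues of their Gram matrices are added. The sum has to dominate only the logarithm of the energy of \emph{one window}, whereas the Lai--Wei condition involves the energy of the entire record. Theorem~\ref{thm:main} gives a finite-time mean-square bound in these terms, for martingale difference noises with a bounded conditional moment of order greater than two. Theorem~\ref{thm:lower} shows that its order is optimal for $d\ge2$. The settings of \citet{yan23a,yan23b} are covered with messages of $d+1$ numbers. Pooling the regressors of different sensors, as in \citet{xie}, requires uniform joint connectivity and longer messages. In both cases the memory grows as the squared logarithm of the regressor energy.

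Our estimator uses the adapted weights that \citet{deshpande} introduced to debias LS, and which they interpreted as a least-mean squares recursion run backward in time. We employ these weights as instruments and solve the resulting equation, in the spirit of \citet{ying}. Related constructions in the DREM literature are the extension by the transition matrix of a gradient estimator \citep{wang} and the instrumental models of \citet{glushchenko}. Our treatment of the noise adapts the Lyapunov arguments of \citet{laiwei} and \citet{xie}. The lower bound adapts an example of \citet{laiwei}; logarithmic lower bounds for adaptive regression are due to \citet{khamaru} and \citet{lattimore}. The main new step is a pathwise inequality, Lemma~\ref{lem:exc}. It shows that the instruments collect the excitation of any number of windows, while their total energy stays bounded by that of one window.

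\textit{Notations}: A prime denotes transposition, $\|\cdot\|$ is the Euclidean norm, and $\succeq$ is the positive semidefinite order. We write $e_1,\dots,e_d$ for the coordinate vectors and $\mathbb N=\{0,1,\dots\}$. A window is a finite interval of $\mathbb N$.

\section{Problem Formulation}

Each sensor $i\in\mathcal V=\{1,\dots,n\}$ observes a regressor $\phi_i(k)\in\mathbb R^d$ and the scalar
\begin{equation}\label{eq:model}
y_i(k)=\theta'\phi_i(k)+v_i(k),\qquad k\in\mathbb N,
\end{equation}
where $\theta\in\mathbb R^d$ is fixed and unknown. There is a filtration $(\mathcal F_k)$ such that $\phi_i(k)$ is $\mathcal F_k$-measurable and the noise $v_i(k)$ is $\mathcal F_{k+1}$-measurable. A regressor may thus depend in any way on the past of the whole network.

Communication takes place over a deterministic sequence of digraphs. Let $\mathcal J_i^+(k)$ consist of $i$ and its in-neighbors at time $k$. The latest time from which information of sensor $j$ can reach sensor $i$ by time $k$ is denoted by $\tau_{ij}(k)$. Formally, $\tau_{ii}(k)=k$ and, for $j\ne i$,
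\begin{equation}\label{eq:tau}
\tau_{ij}(0)=0,\qquad \tau_{ij}(k+1)=\max_{l\in\mathcal J_i^+(k)}\tau_{lj}(k).
\end{equation}
The network is \emph{uniformly jointly strongly connected} if, for some $B$, the union of any $B$ consecutive digraphs is strongly connected. We assume this only where it is stated.

\section{Estimation Algorithm Design}

This section first constructs an extended regression whose noise keeps its martingale structure under feedback. The algorithm then runs a family of such regressions and selects among them.

\subsection{Regressor extension with adapted instruments}

Let $A(k)=[a_{ij}(k)]$ be deterministic row-stochastic matrices with $a_{ij}(k)=0$ for $j\notin\mathcal J_i^+(k)$. We call them \emph{admissible} if there are $\eta>0$, an integer $B\ge1$, and a partition of $\mathcal V$ into \emph{clusters} such that:
\begin{itemize}
\item all diagonal entries and all nonzero entries are at least $\eta$;
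\item $a_{ij}(k)=0$ when $i$ and $j$ lie in different clusters;
\item the edges with positive weight during any $B$ consecutive steps make each cluster strongly connected.
\end{itemize}
Two choices are of main interest. The choice $A(k)=I$ is admissible on every network, with one cluster per sensor. Equal weights on $\mathcal J_i^+(k)$ are admissible on every uniformly jointly strongly connected network, with a single cluster.

Let $r_i(k)=\sum_{t\le k}\|\phi_i(t)\|^2$. A \emph{filter} with parameters $h,\kappa>0$ keeps at sensor $i$ a matrix $M_i(k)\in\mathbb R^{d\times d}$ and a vector $z_i(k)\in\mathbb R^d$. Both start at zero and evolve by
\begin{equation}\label{eq:filter}
\begin{split}
w_i(k)&=\frac{(hI-M_i(k))\phi_i(k)}{h+\|\phi_i(k)\|^2}\,\mathbf 1\{r_i(k)>\kappa\},\\
M_i(k+1)&=\sum_j a_{ij}(k)\big[M_j(k)+w_j(k)\phi_j(k)'\big],\\
z_i(k+1)&=\sum_j a_{ij}(k)\big[z_j(k)+w_j(k)y_j(k)\big].
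\end{split}
\end{equation}
The indicator serves only to keep the number of active filters finite. Define
\begin{equation}\label{eq:K}
\nu_i=z_i-M_i\theta,\qquad K_i=\frac{M_i+M_i'}{2}-\frac{M_iM_i'}{2h}.
\end{equation}
As in DREM, multiplication by the adjugate gives $d$ scalar regressions, $\adj(M_i)z_i=\det(M_i)\theta+\adj(M_i)\nu_i$. The next lemma shows that the locally known matrix $K_i$ controls the quality of their solution.

\begin{lemma}\label{lem:alg}
For every filter, sensor $i$ and time $k$, we have $0\preceq K_i(k)\preceq \frac h2 I$ and
\begin{align}
\nu_i(k+1)&=\sum_j a_{ij}(k)\big[\nu_j(k)+w_j(k)v_j(k)\big],\label{eq:nu}\\
K_i(k+1)&\succeq\sum_j a_{ij}(k)\big[K_j(k)+w_j(k)w_j(k)'\big].\label{eq:Krec}
\end{align}
Whenever $K_i\succeq\kappa I$, the matrix $M_i$ is invertible and
\begin{equation}\label{eq:cand}
\|M_i^{-1}z_i-\theta\|^2\le\frac2\kappa\,\nu_i'(\kappa I+K_i)^{-1}\nu_i .
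\end{equation}
\end{lemma}

\begin{proof}
Equation \eqref{eq:nu} follows from \eqref{eq:model} and \eqref{eq:filter}. Fix a unit vector $u$ and put
\begin{equation}\label{eq:x}
\psi_j(k)=\phi_j(k)\mathbf 1\{r_j(k)>\kappa\},\qquad
x_j=u-\frac{M_j'u}{h},\qquad x_j^+=x_j-\frac{\psi_j\,w_j'u}{h}.
\end{equation}
Then
\begin{equation}\label{eq:Kx}
u'K_ju=\frac h2\big(1-\|x_j\|^2\big),\qquad x_i(k+1)=\sum_ja_{ij}(k)x_j^+(k).
\end{equation}
The definition of $w_j$ gives $(h+\|\psi_j\|^2)w_j'u=h\psi_j'x_j$, and hence $\psi_j'x_j^+=w_j'u$. Expanding squares, we obtain
\begin{align}
\|x_j\|^2-\|x_j^+\|^2&=\frac2h(\psi_j'x_j^+)^2+\|x_j-x_j^+\|^2,\label{eq:d1}\\
\sum_ja_{ij}(k)\|x_j^+(k)\|^2-\|x_i(k+1)\|^2&=\sum_ja_{ij}(k)\|x_j^+(k)-x_i(k+1)\|^2.\label{eq:d2}
\end{align}
These identities and \eqref{eq:Kx} prove \eqref{eq:Krec}. Since $K_i(0)=0$, it follows that $K_i\succeq0$. The upper bound on $K_i$ is immediate from \eqref{eq:Kx}.

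By \eqref{eq:K}, $\xi'M_i\xi\ge\xi'K_i\xi$ for all $\xi$, so $K_i\succeq\kappa I$ makes $M_i$ invertible. For $\xi=M_i^{-1}\nu_i=M_i^{-1}z_i-\theta$,
\[
\xi'K_i\xi\le\xi'\nu_i\le(\xi'K_i\xi)^{1/2}(\nu_i'K_i^{-1}\nu_i)^{1/2}.
\]
Thus $\kappa\|\xi\|^2\le\nu_i'K_i^{-1}\nu_i$, and $\kappa I+K_i\preceq2K_i$ yields \eqref{eq:cand}.
\end{proof}

\subsection{The proposed algorithm}

We use one filter for each $(m,b)\in\mathbb N^2$, with parameters
\begin{equation}\label{eq:bank}
\kappa_{mb}=2^{m+b},\qquad h_{mb}=2^{2^b}\kappa_{mb}.
\end{equation}
The integer $m$ is called the \emph{grade}. An estimate of grade $m$ will have mean-square error $O(2^{-m})$. Sensor $i$ starts from a deterministic estimate $\hat\theta_i(0)$ with grade $m_i(0)=-1$ and follows Algorithm~\ref{alg}.

\begin{algorithm}[h]
\caption{Update of sensor $i$ at time $k$}\label{alg}
\begin{enumerate}
\item Collect $(\hat\theta_j(k),m_j(k))$ from all $j\in\mathcal J_i^+(k)$. If $a_{ij}(k)>0$, collect also the nonzero bracketed terms in \eqref{eq:filter}.
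\item Update every filter by \eqref{eq:filter}.
\item For each filter $(m,b)$ with $K_i(k+1)\succeq\kappa_{mb}I$, form the \emph{candidate} $M_i(k+1)^{-1}z_i(k+1)$ and give it grade $m$.
\item Among these candidates and the estimates collected in Step 1, choose one of highest grade, breaking ties by a fixed rule. Store it and its grade as $(\hat\theta_i(k+1),m_i(k+1))$.
\end{enumerate}
\end{algorithm}

Let $r(k)=\sum_jr_j(k)$. Filters with $\kappa_{mb}\ge r(k)$ are still zero at every sensor and need not be stored or sent. A sensor therefore stores $O(d^2\log^2(2+r(k)))$ numbers. With $A(k)=I$ the filters remain local, and a message consists of $d$ real numbers and one integer. Otherwise, messages within a cluster also carry the active filters. No step size, noise variance or excitation constant has to be supplied.

\section{Performance Analysis}

In this section, we introduce the excitation condition, prove the error bound, and show that the bound has the best possible order.

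\subsection{Windowed excitation (WE) condition}

Let $\mathcal C_j$ be the cluster of sensor $j$. For a window $T$, put
\[
G_j(T)=\sum_{t\in T}\sum_{l\in\mathcal C_j}\phi_l(t)\phi_l(t)',
\]
and call $\tr G_j(T)$ the energy of $T$. Define
\begin{equation}\label{eq:Gamma}
\Gamma_j(h,k)=\max_{\mathcal T}\sum_{T\in\mathcal T}\lmin(G_j(T)),
\end{equation}
where $\mathcal T$ ranges over the families of disjoint windows in $[0,k)$ that each have energy at most $h$. The empty family is allowed, so $\Gamma_j(h,k)=0$ for $k\le0$. The maximum is taken on each sample path, and the windows are unknown to the sensors. With $D=(n+1)B$, the excitation that has reached sensor $i$ is
\begin{equation}\label{eq:Lambda}
\Lambda_i(h,k)=\max_{j\in\mathcal V}\Gamma_j\big(h,\tau_{ij}(k)-D\big),\qquad
\Lambda_i(h)=\lim_{k\to\infty}\Lambda_i(h,k)\in[0,\infty].
\end{equation}
Note that $\Lambda_i(h,k)$ is nondecreasing in both arguments.

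\begin{definition}[Windowed excitation (WE)]
Sensor $i$ satisfies the WE condition on a sample path if
\begin{equation}\label{eq:WE}
\limsup_{h\to\infty}\frac{\Lambda_i(h)}{\log h}=\infty .
\end{equation}
\end{definition}

In particular, \eqref{eq:WE} holds if $\Lambda_i(h,k)\to\infty$ for a single value of $h$, however slow the divergence is.

\subsection{Convergence analysis}

We work under the following assumption. It allows unbounded regressors, and noises that are correlated across sensors.

\begin{assumption}\label{ass}
\begin{enumerate}
\item The weights $A(k)$ are admissible.
\item There are constants $\beta>2$ and $\sigma$ such that, for all $i$ and $k$,
\[
\E[v_i(k)\mid\mathcal F_k]=0,\qquad \E[|v_i(k)|^\beta\mid\mathcal F_k]\le\sigma^\beta\quad\text{a.s.}
\]
\end{enumerate}
\end{assumption}

Write $\tilde\theta_i(k)=\hat\theta_i(k)-\theta$ and $\sigma_0=\max_j\|\tilde\theta_j(0)\|$, and let
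\[
\rho(h,g)=\frac{\log(2+h/g)}{g}.
\]
In this subsection, $C,C_1,C_2,\dots$ and $c_0$ are positive constants that depend only on $n,d,B,\eta,\beta$. Our main result is as follows.

\begin{theorem}\label{thm:main}
Let the sensors in \eqref{eq:model} run Algorithm~\ref{alg} under Assumption~\ref{ass}. Then the following statements hold for every sensor $i$.
\begin{enumerate}
\item For all constants $h,g>0$,
\begin{equation}\label{eq:main}
\E\Big[\sup_{k\in\mathbb N}\|\tilde\theta_i(k)\|^2\,\mathbf 1\{\Lambda_i(h,k)\ge g\}\Big]\le C(\sigma^2+\sigma_0^2)\,\rho(h,g).
\end{equation}
\item Almost surely on the event that \eqref{eq:WE} holds, $\hat\theta_i(k)\to\theta$. If this event has probability one, then also $\E\|\tilde\theta_i(k)\|^2\to0$.
\end{enumerate}
\end{theorem}

The proof rests on two lemmas, one for the noise and one for the excitation. Both use a standard fact on stochastic matrices (see, e.g., \citealp{touri}). Restrict $A(k)$ to one cluster and let $p=\eta^{nB}$. Then
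\begin{equation}\label{eq:pos}
[A(k+nB-1)\cdots A(k)]_{ij}\ge p .
\end{equation}
Indeed, as factors are added, the set of positive entries in column $j$ never shrinks, and it grows within every $B$ steps until it is the whole cluster. Moreover, there are deterministic probability vectors $\pi(k)$ on the cluster with
\begin{equation}\label{eq:pi}
\pi(k)'=\pi(k+1)'A(k),\qquad \pi_j(k)\ge p .
\end{equation}
To obtain them, propagate any probability vector backward from time $N$ and take a diagonal subsequence as $N\to\infty$. The lower bound comes from \eqref{eq:pos}.

\begin{lemma}\label{lem:noise}
Let $X_m$ be the supremum of the squared errors of all candidates of grade $m$ ever formed in the network, with $X_m=0$ if there are none. Under Assumption~\ref{ass}, $\E X_m\le C\sigma^22^{-m}$.
\end{lemma}

\begin{proof}
By Jensen's inequality we may assume $\beta\le4$. Fix a cluster and a filter $(m,b)$. Sums over $j$ run over this cluster. Put
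\[
S_j=\kappa_{mb}I+K_j,\qquad Q(k)=\sum_j\pi_j(k)\,\nu_j(k)'S_j(k)^{-1}\nu_j(k).
\]
At time $k$, define the $\mathcal F_k$-measurable variables
\[
q_j=w_j'S_j^{-1}w_j,\qquad \ell_j=\frac{q_j}{1+q_j},\qquad f_j=\frac{w_j'S_j^{-1}\nu_j}{1+q_j}.
\]
The Sherman--Morrison formula gives
\[
(\nu_j+w_jv_j)'(S_j+w_jw_j')^{-1}(\nu_j+w_jv_j)=\nu_j'S_j^{-1}\nu_j-(1+q_j)f_j^2+2f_jv_j+\ell_jv_j^2 .
\]
The function $\nu'S^{-1}\nu=\sup_x(2x'\nu-x'Sx)$ is jointly convex and is nonincreasing in $S$. Hence \eqref{eq:nu}, \eqref{eq:Krec} and \eqref{eq:pi} imply
\begin{equation}\label{eq:Q}
Q(k+1)\le Q(k)+\sum_j\pi_j(k)\big(-f_j^2+2f_jv_j+\ell_jv_j^2\big).
\end{equation}
Since $Q(0)=0$ and $f_j^2\le\nu_j'S_j^{-1}\nu_j$, induction shows that $Q(k)$ and $f_j^2$ are integrable.

Next, $\ell_j\le\log(1+q_j)=\log\det(S_j+w_jw_j')-\log\det S_j$. By \eqref{eq:Krec}, \eqref{eq:pi} and the concavity of $\log\det$,
\[
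\sum_j\pi_j(k)\ell_j(k)\le\sum_j\pi_j(k+1)\log\det S_j(k+1)-\sum_j\pi_j(k)\log\det S_j(k).
\]
Since $0\preceq K_j\preceq \frac12h_{mb}I$, summation over all times gives
\begin{equation}\label{eq:L}
\sum_{k=0}^\infty\sum_j\pi_j(k)\ell_j(k)\le d\log\Big(1+\frac{h_{mb}}{2\kappa_{mb}}\Big)\le d\,2^b=:L .
\end{equation}

With all summands evaluated at time $t$, let
\[
U(k)=\sum_{t<k}\sum_j\pi_jf_j^2,\quad
Z(k)=\sum_{t<k}\sum_j\pi_jf_jv_j,\quad
Y(k)=\sum_{t<k}\sum_j\pi_j\ell_j\big(v_j^2-\E[v_j^2\mid\mathcal F_t]\big).
\]
Both $Z$ and $Y$ are martingales, and \eqref{eq:Q} and \eqref{eq:L} yield
\begin{equation}\label{eq:QU}
Q(k)+U(k)\le\sigma^2L+2Z(k)+Y(k).
\end{equation}
Taking expectations gives $\E U(k)\le\sigma^2L$. By the Cauchy--Schwarz inequality, $\E Z(k)^2\le\sigma^2\E U(k)$. Doob's inequality then gives $\E\sup_k|Z(k)|\le2\sigma^2\sqrt L$.

For $Y$, put $s=\beta/2\in(1,2]$. The Burkholder--Davis--Gundy inequality, Jensen's inequality and $\ell_j^s\le\ell_j$ give
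\[
\E\sup_k|Y(k)|^s\le C\sum_t\E|Y(t+1)-Y(t)|^s\le C2^s\sigma^\beta\,\E\sum_{t,j}\pi_j\ell_j\le C2^s\sigma^\beta L .
\]
As $L\ge1$ and $2/\beta\ge1/2$, we conclude from \eqref{eq:QU} that
\[
\E\Big(\sup_kQ(k)-\sigma^2L\Big)_+\le C\sigma^2L^{2/\beta}.
\]
Now keep $m$ fixed and write $Q_b$ for the process of filter $(m,b)$. Because $\beta>2$,
\[
\E\sup_{b,k}2^{-b}Q_b(k)\le d\sigma^2+C\sigma^2\sum_{b\ge0}2^{-b(1-2/\beta)}\le C_1\sigma^2 .
\]
By \eqref{eq:cand} and \eqref{eq:pi}, a candidate formed by filter $(m,b)$ in this cluster at time $k$ has squared error at most $(2/p)2^{-m-b}Q_b(k)$. Summing over the at most $n$ clusters proves the lemma.
\end{proof}

\begin{lemma}\label{lem:exc}
Suppose that the weights are admissible. For every filter with parameters $h,\kappa$, every sensor $i$ and every $k$, it holds on each sample path that
\[
\lmin(K_i(k))\ge c_0\min\big\{h,\ \Gamma_i(h,k-D)-n\kappa\big\}.
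\]
\end{lemma}

\begin{proof}
We may assume $s=k-D>0$. We work in the cluster of $i$, fix a unit vector $u$, and use the notation \eqref{eq:x}. Let $\mathcal T$ attain $\Gamma_i(h,s)$, and let $\tilde G(T)$ be $G_i(T)$ with $\psi_j$ in place of $\phi_j$. Then $0\preceq\tilde G(T)\preceq G_i(T)$. The indicator in $\psi_j$ removes a total energy of at most $\kappa$ at each sensor, so
\begin{equation}\label{eq:gate}
\tr\tilde G(T)\le h,\qquad \tilde\Gamma:=\sum_{T\in\mathcal T}\lmin(\tilde G(T))\ge\Gamma_i(h,s)-n\kappa .
\end{equation}

Define $W(t)=\sum_j\pi_j(t)\|x_j(t)\|^2$ and $\bar x(t)=\sum_j\pi_j(t)x_j(t)$. Then $W(0)=1$. By \eqref{eq:d1}, \eqref{eq:d2} and \eqref{eq:pi},
\begin{equation}\label{eq:diss}
\begin{split}
W(t)-W(t+1)={}&\sum_j\pi_j(t)\Big[\frac2h\big(\psi_j(t)'x_j^+(t)\big)^2+\|x_j(t)-x_j^+(t)\|^2\Big]\\
&+\sum_{l,j}\pi_l(t+1)a_{lj}(t)\|x_j^+(t)-x_l(t+1)\|^2 .
\end{split}
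\end{equation}

We first bound the disagreement between sensors. For $t\le t_1<t+B$, link $x_j(t_1)$ to $x_j^+(t_1)$, and link $x_j^+(t_1)$ to $x_l(t_1+1)$ whenever $a_{lj}(t_1)>0$. By admissibility, these links form a connected undirected graph with at most $n(2B+1)$ vertices. By \eqref{eq:diss}, each link has squared length at most $(W(t)-W(t+B))/(p\eta)$. Since $\bar x(t)$ is a convex combination of vertices,
\begin{equation}\label{eq:dis}
\max\big\{\|x_j(t)-\bar x(t)\|^2,\ \|x_j^+(t)-\bar x(t)\|^2\big\}\le C_2\big(W(t)-W(t+B)\big).
\end{equation}

Next, consider a window $T=[t_0,t_1]\in\mathcal T$ and put $\zeta_T=W(t_0)-W(t_1+B)$. From \eqref{eq:x}, \eqref{eq:Kx} and \eqref{eq:pi},
\[
\bar x(t+1)=\bar x(t)-\frac1h\sum_j\pi_j(t)\psi_j(t)\big(\psi_j(t)'x_j^+(t)\big).
\]
The Cauchy--Schwarz inequality, \eqref{eq:gate} and \eqref{eq:diss} therefore give, for $t\in T$,
\[
\|\bar x(t)-\bar x(t_0)\|^2\le\frac1{h^2}\cdot\tr\tilde G(T)\cdot\frac h2\zeta_T\le\frac{\zeta_T}{2}.
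\]
Together with \eqref{eq:dis}, this yields $\|x_j^+(t)-\bar x(t_0)\|^2\le(2C_2+1)\zeta_T$. Consequently,
\begin{equation}\label{eq:win}
\begin{split}
\lmin(\tilde G(T))\|\bar x(t_0)\|^2&\le\sum_{t\in T}\sum_j\big(\psi_j(t)'\bar x(t_0)\big)^2\\
&\le2\sum_{t\in T}\sum_j\big(\psi_j(t)'x_j^+(t)\big)^2+2h(2C_2+1)\zeta_T\le C_3h\zeta_T ,
\end{split}
\end{equation}
where the last step uses \eqref{eq:diss} and $\pi_j\ge p$.

We now add the windows. Let $\zeta=1-W(s+B)$. The decrement $W(t)-W(t+1)$ enters $\zeta_T$ only if $T$ meets $[t-B+1,t]$. At most $B$ disjoint windows do so, and hence $\sum_T\zeta_T\le B\zeta$. Moreover, by \eqref{eq:dis},
\[
\|\bar x(t_0)\|^2=W(t_0)-\sum_j\pi_j(t_0)\|x_j(t_0)-\bar x(t_0)\|^2\ge1-(1+C_2)\zeta .
\]
If $(1+C_2)\zeta\le1/2$, then summing \eqref{eq:win} gives $\tilde\Gamma\le2C_3Bh\zeta$. Otherwise, $h\le2(1+C_2)h\zeta$. In both cases $\min\{h,\tilde\Gamma\}\le Ch\zeta$.

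Finally, $k=(s+B)+nB$. Iterating \eqref{eq:Krec} and using \eqref{eq:pos} and \eqref{eq:Kx}, we get
\[
u'K_i(k)u\ge p\sum_j\pi_j(s+B)\,u'K_j(s+B)u=\frac{ph\zeta}{2}\ge c_0\min\{h,\tilde\Gamma\}.
\]
Since $u$ was arbitrary, \eqref{eq:gate} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Every stored estimate is either an initial estimate, with grade $-1$, or a candidate with its own grade. Thus
\begin{equation}\label{eq:dom}
\sup_k\|\tilde\theta_i(k)\|^2\le\sigma_0^2+\sum_{m\ge0}X_m ,
\end{equation}
and by Lemma~\ref{lem:noise} the right-hand side has expectation at most $C(\sigma^2+\sigma_0^2)$. Induction on \eqref{eq:tau} also shows that
\begin{equation}\label{eq:grade}
m_i(k)\ge m_j(\tau_{ij}(k))\quad\text{for all }j .
\end{equation}

Given $h$ and $g$, we select a suitable filter. Put $C_4=n+1/c_0$. Let $b$ be the least integer with $2^{2^b}\ge2C_4(2+h/g)$. Then $b\ge1$, and minimality gives $2^b\le C\log(2+h/g)$. Let $m\in\mathbb Z$ be the largest integer with $C_42^{m+b}\le g$. Then
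\begin{equation}\label{eq:m}
2^{m+b}>\frac{g}{2C_4},\qquad 2^{-m}\le C_5\,\rho(h,g).
\end{equation}
If $m<0$, then $\rho(h,g)\ge1/C_5$, and \eqref{eq:main} follows from \eqref{eq:dom}.

Suppose that $m\ge0$. By \eqref{eq:bank}, \eqref{eq:m} and the choice of $b$, we have $h_{mb}\ge h$ and $h_{mb}\ge\kappa_{mb}/c_0$. If $\Lambda_i(h,k)\ge g$, then some sensor $j$ satisfies
\[
\Gamma_j\big(h_{mb},\tau_{ij}(k)-D\big)-n\kappa_{mb}\ge g-n\kappa_{mb}\ge\kappa_{mb}/c_0 .
\]
By Lemma~\ref{lem:exc}, filter $(m,b)$ has $K_j(\tau_{ij}(k))\succeq\kappa_{mb}I$, so it forms a candidate of grade $m$. In view of \eqref{eq:grade}, we have shown on every sample path that
\begin{equation}\label{eq:impl}
\Lambda_i(h,k)\ge g\quad\Longrightarrow\quad m_i(k)\ge m .
\end{equation}
The left-hand side of \eqref{eq:main} is therefore at most $\sum_{l\ge m}\E X_l\le C\sigma^22^{-m}$. With \eqref{eq:m}, this proves the first statement.

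On a path where \eqref{eq:WE} holds, there are $h$, $k$ and $g\ge1$ with $\Lambda_i(h,k)\ge g$ for which $\rho(h,g)\le\log(2+h)/g$ is arbitrarily small. Grades never decrease, so \eqref{eq:m} and \eqref{eq:impl} give $m_i(k)\to\infty$. Since $\sum_mX_m<\infty$ almost surely, $\tilde\theta_i(k)\to0$ almost surely on this event. Mean-square convergence follows from \eqref{eq:dom} by dominated convergence.
\end{proof}

The almost sure statement remains true if $\sup_k\E[|v_j(k)|^\beta\mid\mathcal F_k]$ is only assumed to be finite almost surely, as in \citet{xie}. To see this, keep the regressors and replace each noise by zero when its conditional moment exceeds an integer $N$. Then apply the theorem and let $N\to\infty$.

We now compare Theorem~\ref{thm:main} with the earlier results. The scalar regressor of \citet{yan23a} is $\bar\delta_j(t)=\det[\phi_j(t),\dots,\phi_j(t-d+1)]$. Their Local-PE condition at sensor $i$ asks for constants $\omega>0$ and $H$ such that
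\begin{equation}\label{eq:LPE}
\sum_{t=k}^{k+H-1}\ \sum_{j\in\mathcal J_i^+(t)}\bar\delta_j(t)^2\ge\omega\qquad\text{for all }k\ge d-1 .
\end{equation}
The cooperative PE condition of \citet{yan23b} is \eqref{eq:LPE} with $\mathcal V$ in place of $\mathcal J_i^+(t)$. Define
\[
\Delta_i(k)=\sum_{j\in\mathcal V}\ \sum_{t=d-1}^{\tau_{ij}(k)}\bar\delta_j(t)^2 .
\]

\begin{corollary}\label{cor:drem}
Suppose that Assumption~\ref{ass} holds and that $\|\phi_j(k)\|\le\bar\phi$ for all $j,k$ and a constant $\bar\phi$. The choice $A(k)=I$ is allowed. Then sensor $i$ satisfies the WE condition whenever $\Delta_i(k)\to\infty$, and there is a constant $C'$ such that
\begin{equation}\label{eq:drem}
\E\Big[\sup_k\|\tilde\theta_i(k)\|^2\,\mathbf 1\{\Delta_i(k)\ge g\}\Big]\le\frac{C'}{g}\qquad\text{for all }g>0 .
\end{equation}
In particular, $\E\|\tilde\theta_i(k)\|^2=O(1/k)$ if \eqref{eq:LPE} holds almost surely. The same is true if the cooperative PE condition holds almost surely on a uniformly jointly strongly connected network.
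\end{corollary}

\begin{proof}
The window $T_t=[t-d+1,t]$ has energy at most $h_0=nd\bar\phi^2$. Since $\bar\delta_j(t)^2$ is the determinant of the Gram matrix of sensor $j$ over $T_t$,
\[
\bar\delta_j(t)^2\le(d\bar\phi^2)^{d-1}\lmin(G_j(T_t)).
\]
The windows with $t<\tau_{ij}(k)-D$ split into $d$ families of disjoint windows, according to $t$ modulo $d$. For each $j$, at most $D+1$ terms of $\Delta_i(k)$ remain, and they are bounded. Hence $\Delta_i(k)\le C''(1+\Lambda_i(h_0,k))$ for a constant $C''$, which proves the first claim.

For $g\ge2C''$, inequality \eqref{eq:drem} follows from \eqref{eq:main} applied to the pair $(h_0,g/(2C''))$. For smaller $g$, it follows from \eqref{eq:dom}.

Finally, $j\in\mathcal J_i^+(t)$ and $t<k$ imply $\tau_{ij}(k)\ge t$. On a uniformly jointly strongly connected network, $k-\tau_{ij}(k)$ is bounded. In either of the last two cases, there is thus a constant $c>0$ with $\Delta_i(k)\ge ck$ almost surely for all $k$ beyond a deterministic time.
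\end{proof}

Corollary~\ref{cor:drem} gives the conclusion of Theorem~1 of \citet{yan23a}, with the same message size, without persistence, Gaussianity, or independence between regressors and noises. It also adds almost sure convergence and a rate. At the other extreme, a single long window gives the Lai--Wei condition.

\begin{corollary}\label{cor:lw}
Suppose that the weights are admissible with the single cluster $\mathcal V$. Then every sensor satisfies the WE condition on each path with
\begin{equation}\label{eq:LW}
\limsup_{k\to\infty}\frac{\lmin\big(\sum_{t\le k}\sum_{j\in\mathcal V}\phi_j(t)\phi_j(t)'\big)}{\log(2+r(k))}=\infty .
\end{equation}
\end{corollary}

\begin{proof}
The window $[0,k]$ has energy $r(k)$, so $\Lambda_i(r(k))$ is at least the numerator in \eqref{eq:LW}. Moreover, \eqref{eq:LW} forces $r(k)\to\infty$.
\end{proof}

\citet{xie} require the ratio in \eqref{eq:LW} to tend to infinity, on a fixed undirected graph. Their algorithm has the advantage of a constant message size, and they obtain an almost sure rate that we do not claim here.

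\subsection{Optimality of the error bound}

The dependence on $h$ and $g$ in \eqref{eq:main} cannot be improved, even by a fusion center that knows the feedback law.

\begin{theorem}\label{thm:lower}
Let $d\ge2$, $h\ge d$ and $g\ge1$, and let the noises be independent standard Gaussian. Fix a network, admissible weights and a sensor $i$. There are a time $k_0$ and a feedback law, not depending on $\theta$, such that on every sample path $\|\phi_j(k)\|^2\le2$ for all $j,k$ and $\Lambda_i(h,k_0)\ge g$, while every estimator $\check\theta$ based on all data of the network satisfies
\[
\sup_{\|\theta\|\le1}\E\|\check\theta-\theta\|^2\ge c\min\{1,\rho(h,g)\}.
\]
Here $c>0$ depends only on $d$.
\end{theorem}

\begin{proof}
Only sensor $i$ receives nonzero regressors, and only for a bounded number of steps. A \emph{sweep} is the sequence of regressors $e_1,\dots,e_d$. It forms a window of energy $d$ and minimum eigenvalue one. Put $N=\lceil100g\rceil$ and $J=\lfloor\log_2(h/(dN))\rfloor$, so that $h/g\le101d\,2^{J+1}$.

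If $J<1000$, then $\rho(h,g)=O(1/g)$, and we use $\lceil g\rceil$ sweeps. The laws of the data under $\theta=0$ and $\theta=e_1/\sqrt{\lceil g\rceil}$ have Kullback--Leibler divergence $1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Under one of them the error is therefore at least $1/(2\sqrt{\lceil g\rceil})$ with probability at least $1/4$, as required.

Now let $J\ge1000$ and $\varepsilon^2=\min\{1/4,\,J/(128g)\}$. Up to a factor depending on $d$, $\varepsilon^2$ is at least $\min\{1,\rho(h,g)\}$. Consider rounds $t=N,\dots,2^JN-1$. In round $t$, the sensor uses the regressor $e_1-(\mu_t/\varepsilon)e_2$ and obtains a measurement $Y_t$, where
\[
\mu_N=0,\qquad \mu_{t+1}=\mu_t+\frac{Y_t}{t+1}.
\]
It then uses $e_3,\dots,e_d$ to finish the round. For $0\le l<J$, let $N_l=2^lN$, and define
\[
R_l=\frac1{N_l}\sum_{N_l\le s<t<2N_l}(\mu_t-\mu_s)^2,\qquad
\mathcal A=\Big\{\max_t|\mu_t|\le\varepsilon,\ \sum_{l<J}R_l\ge\frac J{64}\Big\}.
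\]

On $\mathcal A$, the rounds in $[N_l,2N_l)$ form a window of energy at most $dN_l\le h$. Its Gram matrix is block diagonal, with blocks $N_lI_{d-2}$ and a $2\times2$ matrix. The latter has first diagonal entry $N_l$, determinant $N_lR_l/\varepsilon^2$ and trace at most $2N_l$. The minimum eigenvalue is thus at least $R_l/(2\varepsilon^2)$, and the sum over the $J$ windows is at least $J/(128\varepsilon^2)\ge g$. The actual feedback law abandons the rounds as soon as $\mathcal A$ is seen to fail, and then performs $\lceil g\rceil$ sweeps. It meets both pathwise requirements, and the modification does not change the probability of any subset of $\mathcal A$. We may therefore compute with the unmodified rounds.

Let $P$ be the law of the data under $\theta=0$. Then the $Y_t$ are independent standard Gaussian, and for $N_l\le s<t<2N_l$,
\[
\frac{t-s}{4N_l^2}\le\E(\mu_t-\mu_s)^2\le\frac{t-s}{N_l^2}.
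\]
The sum of $t-s$ over these pairs is $N_l(N_l^2-1)/6$, so $1/32\le\E R_l\le1/6$. The $R_l$ are independent nonnegative quadratic forms in centered Gaussian variables. Hence $\operatorname{Var}R_l\le2(\E R_l)^2\le1/18$. The inequalities of Kolmogorov and Chebyshev give
\[
P(\mathcal A^c)\le\frac1{N\varepsilon^2}+\frac{64^2}{18J}\le\frac12 .
\]

Let $\bar P$ be the law of the data when $\theta=\vartheta e_1+\varepsilon e_2$, with $\vartheta\sim\mathcal N(0,1/N)$ independent of the noises. Then $Y_t+\mu_t$ equals $\vartheta$ plus noise. By induction, the posterior of $\vartheta$ before round $t$ is $\mathcal N(\mu_t,1/t)$. Under $\bar P$, the $Y_t$ are therefore independent with laws $\mathcal N(0,1+1/t)$. All other measurements are pure noise under both $P$ and $\bar P$. It follows that
\[
\mathrm{KL}(P\,\|\,\bar P)\le\frac12\sum_{t\ge N}\Big[\log\Big(1+\frac1t\Big)-\frac1{t+1}\Big]\le\frac1{2N},
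\]
and the total variation distance is at most $1/20$. Thus
\[
P\big(\mathcal A,\ e_2'\check\theta\ge\varepsilon/2\big)+\bar P\big(\mathcal A,\ e_2'\check\theta<\varepsilon/2\big)\ge0.45 .
\]
The event $|\vartheta|>1/2$ has probability at most $4/N\le0.04$. Hence, for some $\theta$ with $\|\theta\|\le1$, the error is at least $\varepsilon/2$ with probability at least $1/5$. This proves the theorem.
\end{proof}

\section{Examples}\label{sec:ex}

Two examples show that Theorem~\ref{thm:main} cannot be obtained by a finer analysis of the algorithms of \citet{yan23a} or \citet{xie}. In both, $n=1$, $d=2$, and the noises are independent standard Gaussian.

\begin{example}[Bias of DREM under feedback]
Let $\theta=0$ and
\[
\phi(3t)=0,\qquad \phi(3t+1)=e_1,\qquad \phi(3t+2)=\operatorname{sign}(y(3t+1))\,e_1+e_2 .
\]
Then $\bar\delta(3t+2)=-1$ and all other determinants vanish, so \eqref{eq:LPE} holds with $H=3$ and $\omega=1$. The algorithm of \citet{yan23a}, with step sizes $\alpha(k)$ and constant $\mu>0$, updates exactly at the times $3t+2$. The second entry $\chi_t$ of its estimate obeys
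\[
\chi_{t+1}=(1-\gamma_t)\chi_t+\gamma_t\big(v(3t+2)-|v(3t+1)|\big),\qquad \gamma_t=\frac{\alpha(3t+2)}{1+\mu}.
\]
Their step sizes lie in $(0,1]$, are nonincreasing and are not summable. Hence $\sum_t\gamma_t=\infty$ and $\E\chi_t\to-\sqrt{2/\pi}$. Their theorem therefore does not extend to this feedback system. By Corollary~\ref{cor:drem}, Algorithm~\ref{alg} has mean-square error $O(1/k)$ on the same data.
\end{example}

\begin{example}[Failure of least squares]
For $t\ge1$, let $\phi(t)=(1,\ \sum_{1\le s<t}v(s)/s)'$. \citet[Example~1]{laiwei} show that, almost surely, the minimum eigenvalue of the Gram matrix $V_t$ is of exact order $\log t$, and the LS error $\xi_t$ converges to a nonzero limit.

After each sample with index $2^{2^l}$, $l\in\mathbb N$, insert the regressors $e_1,e_2$, with fresh noises that are not fed back. This adds a matrix $P_t\succeq0$ to $V_t$ and a vector $p_t$ to $\sum\phi v$, both of size $O(\log\log t)$ almost surely. The new LS error is
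\[
\xi_t+(V_t+P_t)^{-1}(p_t-P_t\xi_t)=\xi_t+o(1).
\]
So LS remains inconsistent, and a fixed regularization does not change this. The regressors are bounded on almost every path, so \eqref{eq:LW} fails. On the other hand, each inserted pair is a window of energy two and minimum eigenvalue one. Thus $\Lambda_1(2)=\infty$, and Algorithm~\ref{alg} converges almost surely and in mean square for every $\theta$. In particular, the WE condition is strictly weaker than \eqref{eq:LW}.
\end{example}

\section{Conclusion}

We have studied distributed estimation with adapted regressors and martingale difference noises having a bounded conditional moment of order greater than two. The mean-square error of the proposed estimator is governed by the excitation accumulated over time windows. Feedback costs only the logarithm of the ratio between the energy of one window and this excitation, and for $d\ge2$ that cost is unavoidable in the worst case. The resulting convergence condition covers Local-PE and the noise-free DREM condition for bounded regressors. When the filters are shared, it also covers the cooperative Lai--Wei condition. We have not optimized the dependence of the constants on the network, and we leave open whether regressors can be pooled with the same guarantee using messages and memory of constant size.

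\begin{thebibliography}{99}

\bibitem[Aranovskiy et~al.(2017)]{aranovskiy}
Aranovskiy, S., Bobtsov, A., Ortega, R., and Pyrkin, A. (2017). Performance enhancement of parameter estimators via dynamic regressor extension and mixing. \emph{IEEE Transactions on Automatic Control}, 62(7), 3546--3550.

\bibitem[Deshpande et~al.(2018)]{deshpande}
Deshpande, Y., Mackey, L., Syrgkanis, V., and Taddy, M. (2018). Accurate inference for adaptive linear models. In \emph{International Conference on Machine Learning}. arXiv:1712.06695.

\bibitem[Gan et~al.(2026)]{gan}
Gan, D., Xie, S., Liu, Z., and Zhang, X. (2026). Distributed adaptive estimation for stochastic large regression models. arXiv:2604.25468.

\bibitem[Glushchenko and Lastochkin(2023)]{glushchenko}
Glushchenko, A. and Lastochkin, K. (2023). Instrumental variables based DREM for online asymptotic identification of perturbed linear systems. arXiv:2312.15631.

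\bibitem[Goodwin and Sin(2014)]{goodwin}
Goodwin, G.C. and Sin, K.S. (2014). \emph{Adaptive Filtering, Prediction and Control}. Courier.

\bibitem[Khamaru et~al.(2021)]{khamaru}
Khamaru, K., Deshpande, Y., Lattimore, T., Mackey, L., and Wainwright, M.J. (2021). Near-optimal inference in adaptive linear regression. arXiv:2107.02266.

\bibitem[Lai et~al.(1978)]{lrw}
Lai, T.L., Robbins, H., and Wei, C.Z. (1978). Strong consistency of least squares estimates in multiple regression. \emph{Proceedings of the National Academy of Sciences}, 75(7), 3034--3036.

\bibitem[Lai and Wei(1982)]{laiwei}
Lai, T.L. and Wei, C.Z. (1982). Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. \emph{Annals of Statistics}, 10(1), 154--166.

\bibitem[Lattimore(2023)]{lattimore}
Lattimore, T. (2023). A lower bound for linear and kernel regression with adaptive covariates. In \emph{Conference on Learning Theory}.

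\bibitem[Ortega et~al.(2021)]{ortega}
Ortega, R., Aranovskiy, S., Pyrkin, A.A., Astolfi, A., and Bobtsov, A.A. (2021). New results on parameter estimation via dynamic regressor extension and mixing: Continuous and discrete-time cases. \emph{IEEE Transactions on Automatic Control}, 66(5), 2265--2272.

\bibitem[Sternby(1977)]{sternby}
Sternby, J. (1977). On consistency for the method of least squares using martingale theory. \emph{IEEE Transactions on Automatic Control}, 22(3), 346--352.

\bibitem[Touri(2012)]{touri}
Touri, B. (2012). \emph{Product of Random Stochastic Matrices and Distributed Averaging}. Springer.

\bibitem[Wang et~al.(2024)]{wang}
Wang, L., Ortega, R., Bobtsov, A., Romero, J.G., and Yi, B. (2024). Identifiability implies robust, globally exponentially convergent on-line parameter estimation. \emph{International Journal of Control}.

\bibitem[Wei(1985)]{wei}
Wei, C.Z. (1985). Asymptotic properties of least-squares estimates in stochastic regression models. \emph{Annals of Statistics}, 13(4), 1498--1508.

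\bibitem[Xie et~al.(2021)]{xie}
Xie, S., Zhang, Y., and Guo, L. (2021). Convergence of a distributed least squares. \emph{IEEE Transactions on Automatic Control}, 66(10), 4952--4959.

\bibitem[Yan and Ishii(2023a)]{yan23a}
Yan, J. and Ishii, H. (2023a). Distributed parameter estimation under Gaussian observation noises. arXiv:2303.11775.

\bibitem[Yan and Ishii(2023b)]{yan23b}
Yan, J. and Ishii, H. (2023b). Distributed parameter estimation with Gaussian observation noises in time-varying digraphs. arXiv:2311.03911.

\bibitem[Ying et~al.(2023)]{ying}
Ying, M., Khamaru, K., and Zhang, C.-H. (2023). Adaptive linear estimating equations. In \emph{Advances in Neural Information Processing Systems}, 36.

\end{thebibliography}

\end{document}
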